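# Prescribed/fixed-time static output feedback with a given gain structure: minimal settling time and unknown constant delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant systems under the static output feedback $u(t)=\sum_a k_a(t)F_ay(t-h_a)$, where the matrices $F_a$ and the positive constant delays $h_a$ are imposed and only the scalar gains $k_a$ are designed. This form includes full, sparse and decentralized gain matrices, as well as gains shared by several plants. We prove that input-to-state stability (ISS) with a finite settling time is achievable if and only if the closed loop has no triangular form with a diagonal block independent of the gains. We also find the exact time threshold $T_*$ by a rank test. Smooth periodic gains attain every time $T>T_*$, with unmatched disturbances and measurement noise, whereas no gains attain $T\le T_*$. As a consequence, one scalar gain settles any finite family of controllable and observable plants with common input and output dimensions. Under the same structural condition, we obtain fixed-time ISS when every channel has its own unknown constant input and output delays, provided that these lie in a known compact set on which all loop delays are positive. Nilpotency is not required.

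## 1 Introduction

Past values of an output carry information about its derivatives. For this reason, a static feedback with artificial delays can stabilize plants for which a delay-free one fails [4,11]. With constant linear gains, the convergence is exponential.

Periodic gains make convergence in finite time possible. Following the act-and-wait principle [6], Zhou, Michiels and Chen [17] constructed smooth delayed state feedbacks with this property. Zhang and Fridman [14, Theorem 1] passed to static output feedback. For controllable plants of order $n=pr$, with $p$ outputs, relative degree $r\ge2$ and an invertible truncated observability matrix, they used the delays $h,h+d,\dots,h+(r-1)d$ to obtain ISS within time $3h$ with respect to matched disturbances and noise. Their subsequent paper [15] gives prescribed-time stabilization of all controllable and observable plants. It uses either several selected delays, or the current output together with one delayed output, in which case the time can be reduced to $2h$.

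These designs have full gain matrices at their disposal, are tuned to one plant, and give upper bounds on the settling time. Constraints on the gain create new obstructions. Decentralized time-invariant controllers cannot move fixed modes [13], and time-varying ones remove only some of them [1,5,8].

This paper determines both solvability and the minimal time for every linear constraint on the gains and every choice of positive delays (Theorem 1). For sparsity patterns, we further show that nonlinear dynamic controllers with the same links, under a mild regularity condition, gain less than the largest link delay over static feedback (Theorem 2). The main difference from [14,15] is that the feedback deliberately reads the response to its own earlier actions. The state on several short time windows serves as a set of registers. We operate on them with the commutator identity used by Ben-Or and Cleve [2], which works for arbitrary register contents (see also [3]). The idea of signalling through the plant comes from decentralized control [1,8].

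For unknown constant delays, the fixed-time results of [14–16] require a nilpotent state matrix and a delay common to all channels. For general plants, time-invariant linear control may have a bounded delay margin [9], while periodic controllers can give stability over an arbitrarily large delay range [10]. We obtain exact settling for an arbitrary state matrix and independent unknown delays in a compact set, with any gain structure that is feasible for known delays (Theorem 3). In this case we do not identify the minimal time.

Section 2 treats known delays and Section 3 treats unknown delays. Examples are given in Section 4 and conclusions in Section 5.

**Notation.** $|\cdot|$ is the Euclidean or induced norm, and $e_i$ is a coordinate vector. $\mathbf C_c^\infty(J)$ is the set of smooth real functions with compact support in $J$. For the state matrix $A$, put $\operatorname{ad}X=AX-XA$ and $\Phi_s(X)=\mathrm e^{-As}X\mathrm e^{As}$, so that $\Phi_s=\mathrm e^{-s\operatorname{ad}}$. Algebras are not assumed to contain the identity $I$.

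## 2 Prescribed-Time ISS by Structured Static Output Feedback

### 2.1 Arbitrary Gain Structures

Consider the system

$$\dot x(t)=Ax(t)+Bu(t)+w_1(t),\qquad y(t)=Cx(t)+w_2(t),\tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The disturbances are piecewise continuous, with $|w_i(t)|\le w_{i\infty}$. Given $F_a\in\mathbb R^{m\times p}$ and $h_a>0$, the controller is

$$u(t)=\sum_{a=1}^q k_a(t)F_a\,y(t-h_a),\qquad k_a(t)\in\mathbb R.\tag{2}$$

Denote $M_a=BF_aC$ and $h_M=\max_ah_a$. Initial functions are piecewise continuous on $[-h_M,0]$.

**Definition 1.** The closed loop is *ISS within time $T$* if there is $\alpha>0$ such that all solutions satisfy $|x(t)|\le\alpha(|x(0)|+w_{1\infty}+w_{2\infty})$ on $[0,T]$ and

$$|x(t)|\le\alpha\,(w_{1\infty}+w_{2\infty}),\qquad t\ge T.\tag{3}$$

A *fixed block* is a pair of $A$-invariant subspaces $V'\subsetneq V\subseteq\mathbb R^n$ with $M_aV\subseteq V'$ for all $a$. In an adapted basis, the closed loop is then block triangular, and its block on $V/V'$ does not depend on the gains.

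**Assumption 1.** There is no fixed block.

**Remark 1.** An uncontrollable or unobservable part gives a fixed block. The notion is the counterpart, for general structures, of the quotient fixed modes of [5]. Assumption 1 does not involve the delays, and it allows fixed modes in the sense of [13] (see Section 4.1).

Define

$$\mathcal L_a=\operatorname{span}\{\operatorname{ad}^jM_a:0\le j<n^2\}=\operatorname{span}\{\Phi_s(M_a):s\in\mathbb R\},\qquad \mathcal V_a=\mathcal L_a\mathrm e^{-Ah_a}.\tag{4}$$

To a product $G_k\cdots G_1$ with $k\ge1$ and $G_l\in\mathcal V_{a_l}$, assign the delay $h_{a_1}+\dots+h_{a_k}$. Let $\mathcal W(t)$ be the span of the products with delay at most $t$, and set

$$T_*=\min\{t:\ I\in\mathcal W(t)\},\tag{5}$$

with $T_*=\infty$ if there is no such $t$. For each $t$, the inclusion in (5) is a finite rank test.

We need four lemmas. The first is the weighted Gramian construction, as used in [14,15,17]. Let $\mathcal E_0$ be the span of the entries of the functions $s\mapsto\Phi_s(X)$, $X\in\mathbb R^{n\times n}$.

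**Lemma 1.** Let $\mathcal E$ be a finite-dimensional space of real-analytic functions on $\mathbb R$, and let $J$ be a nonempty open interval. Every linear functional $\ell$ on $\mathcal E$ has the form $\ell(f)=\int\kappa f$ with $\kappa\in\mathbf C_c^\infty(J)$. In particular, for every $Y\in\mathcal L_a$ there is $\kappa\in\mathbf C_c^\infty(J)$ with

$$\int\kappa(s)\Phi_s(M_a)\,\mathrm ds=Y.\tag{6}$$

**Proof.** Arrange a basis of $\mathcal E$ in a column $f$, and take a nonzero $S\ge0$ in $\mathbf C_c^\infty(J)$. By analyticity, $W=\int Sff^{\mathrm T}$ is positive definite. Take $\kappa=Sf^{\mathrm T}W^{-1}\ell(f)$. For (6), use $\mathcal E_0$ and a linear combination of point evaluations. ∎

Next, consider finitely many vectors $\zeta_d\in\mathbb R^n$, called *registers*, indexed by numbers $d\ge0$. For $d<d'$, the *instruction* $[d,d';G]$ adds $G\zeta_d$ to $\zeta_{d'}$ and leaves the other registers unchanged. The following is a form of the identity in [2].

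**Lemma 2.** Let $0=d_0<d_1<\dots<d_k$. Then $[0,d_k;G_k\cdots G_1]$ is a composition of instructions $[d_{l-1},d_l;\pm G_l]$, whose order and signs depend only on $k$.

**Proof.** The case $k=1$ is trivial. Let the list $P$ implement $[0,d_{k-1};X]$, where $X=G_{k-1}\cdots G_1$. Reversing its order and signs gives its inverse $P^{-1}$. Execute, from left to right,

$$[d_{k-1},d_k;-G_k],\quad P,\quad[d_{k-1},d_k;G_k],\quad P^{-1}.$$

The register $\zeta_{d_k}$ gains $-G_k\zeta_{d_{k-1}}+G_k(\zeta_{d_{k-1}}+X\zeta_0)=G_kX\zeta_0$. All other registers are restored. ∎

The next lemma is stated over an extension field for use in Section 3. We rely on two classical facts [12]. By Burnside's theorem, complex matrices with no nontrivial common invariant subspace generate, together with $I$, the full matrix algebra. By Levitzki's theorem, an algebra of nilpotent matrices over a field has a nonzero common null vector.

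**Lemma 3.** Let $A,M_1,\dots,M_q\in\mathbb C^{n\times n}$ have no nontrivial common invariant subspace, and let some $M_a$ be nonzero. Let $\mathbb F\supseteq\mathbb C$ be a field and let $P_a,Q_a\in\mathbb F[A]$ be invertible. Then the $\mathbb F$-algebra $\mathcal C$ generated by the matrices $P_a(\operatorname{ad}^jM_a)Q_a$, $j\ge0$, equals $\mathbb F^{n\times n}$.

**Proof.** The algebra $\mathcal C$ is nonzero and invariant under $\operatorname{ad}$. Since $P_a^{-1},Q_a^{-1}\in\mathbb F[A]$, Burnside's theorem shows that $I$, $A$ and $\mathcal C$ generate $\mathbb F^{n\times n}$. Hence a nonzero subspace invariant under $A$ and $\mathcal C$ is all of $\mathbb F^n$.

Let $\mathcal C^\perp$ be the orthogonal space of $\mathcal C$ for the form $\operatorname{tr}(XY)$. It is invariant under $\operatorname{ad}$ and under multiplication by $\mathcal C$ on either side. Thus $\mathcal N=\mathcal C\cap\mathcal C^\perp$ is an $\operatorname{ad}$-invariant ideal of $\mathcal C$. Each $X\in\mathcal N$ has $\operatorname{tr}X^k=0$ for $k\ge2$ and is therefore nilpotent. The common kernel of $\mathcal N$ is then nonzero. It is invariant under $\mathcal C$ and $A$, so $\mathcal N=0$. Consequently, $\mathbb F^{n\times n}=\mathcal C\oplus\mathcal C^\perp$.

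Decompose $I=E_0+E_1$ and $A=A_0+A_1$ accordingly. For $X\in\mathcal C$, both

$$E_1X=X-E_0X\quad\text{and}\quad A_1X-XA_1=\operatorname{ad}X-(A_0X-XA_0)$$

belong to $\mathcal N$ and so vanish. The ranges of the elements of $\mathcal C$ span a nonzero subspace invariant under $A$ and $\mathcal C$. Hence $E_1=0$, that is, $I\in\mathcal C$. The matrix $A_1$ commutes with $\mathcal C$, hence with $A_0$ and with $A$, so it is scalar. Thus $A\in\mathcal C$, and the claim follows. ∎

To apply Lemma 3 under Assumption 1, take a maximal chain of real subspaces invariant under $A$ and all $M_a$. On each quotient some $M_a$ is nonzero. The complexification of a quotient is either irreducible or the direct sum of two conjugate irreducible spaces. In the latter case, a real matrix that vanishes on one summand vanishes on both. We therefore obtain an invariant chain

$$0=V_0\subset V_1\subset\dots\subset V_\nu=\mathbb C^n\tag{7}$$

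such that Lemma 3 applies on every $V_i/V_{i-1}$. If matrices $X_i$ preserve (7) and $X_i$ induces the identity on $V_i/V_{i-1}$, then

$$(I-X_1)\cdots(I-X_\nu)=0.\tag{8}$$

Expanding (8) shows that $I$ belongs to the algebra generated by the $X_i$.

**Lemma 4.** Let each $k_a$ be smooth, $T$-periodic and zero on $[0,h_a]$. If $x(T)=0$ for all undisturbed solutions, then the closed loop is ISS within time $T$, with $\alpha=\beta\mathrm e^{\eta T}(1+\mathrm e^{\eta T})$, where

$$\eta=|A|+\sum_a|M_a|\sup|k_a|,\qquad\beta=1+T\Big(1+\sum_a|BF_a|\sup|k_a|\Big).$$

**Proof.** Put $w=w_{1\infty}+w_{2\infty}$. On $[lT,(l+1)T]$ the equation involves only values of $x$ from that interval. Gronwall's inequality gives there $|x(t)|\le\mathrm e^{\eta T}(|x(lT)|+\beta w)$. By superposition and periodicity, $x((l+1)T)$ is independent of $x(lT)$. Hence $|x((l+1)T)|\le\beta\mathrm e^{\eta T}w$. The two estimates give the claim. ∎

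We can now state the main result.

**Theorem 1.** Consider (1), (2) with given matrices $F_a$ and delays $h_a>0$.

(i) $T_*$ is finite if and only if Assumption 1 holds. In that case $T_*\le n^2h_M$.

(ii) For every $T>T_*$ there are smooth $T$-periodic gains for which the closed loop is ISS within time $T$.

(iii) For finite $T\in(0,T_*]$, no locally integrable gains, periodic or not, give $x(T)=0$ for all undisturbed solutions.

**Proof.** (i) If $(V',V)$ is a fixed block, every element of $\mathcal W(t)$ maps $V$ into $V'$, so $T_*=\infty$.

Conversely, let Assumption 1 hold. Apply Lemma 3 on each quotient of (7), with $\mathbb F=\mathbb C$, $P_a=I$ and $Q_a=\mathrm e^{-Ah_a}$. By (8), $I$ is a complex combination of products of elements of the spaces $\mathcal V_a$. Taking real parts gives a real combination. The spans of the products with at most $k$ factors increase strictly with $k$ until they become constant. Hence $n^2$ factors suffice.

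(ii) Let $w_1=0$, $w_2=0$ and $z(t)=\mathrm e^{-At}x(t)$. Then

$$\dot z(t)=\sum_ak_a(t)\,\Phi_t(M_a)\,\mathrm e^{-Ah_a}z(t-h_a).\tag{9}$$

By (5), $-I$ is a finite sum of products $G_k\cdots G_1$, $G_l\in\mathcal V_{a_l}$, each with delay at most $T_*$. Let $D$ consist of $0$ and all partial sums $h_{a_1}+\dots+h_{a_l}$ occurring in these products. Choose $\varepsilon>0$ smaller than $T-T_*$ and than the distances between distinct points of $D$. The windows $d+[0,\varepsilon]$, $d\in D$, are disjoint. Define the registers

$$\zeta_d(s)=z(d+s),\qquad s\in[0,\varepsilon].$$

Apply Lemma 2 to each product and concatenate the resulting lists. Divide $(0,\varepsilon)$ into consecutive *slots*, one for each instruction. An instruction has the form $[d,d+h_a;Y\mathrm e^{-Ah_a}]$ with $Y\in\mathcal L_a$. If its slot is $J$, include in $k_a$ a summand $\kappa\in\mathbf C_c^\infty(d+h_a+J)$ satisfying (6). The gains have no other summands on $[0,T]$ and are extended periodically.

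While $s$ traverses $J$, this summand is the only one active at any of the times $d'+s$, $d'\in D$. Hence all registers other than $\zeta_{d+h_a}$ are constant. By (9) and (6), $\zeta_{d+h_a}$ gains $Y\mathrm e^{-Ah_a}\zeta_d$, so the instruction is executed exactly.

The starting values $\zeta_d(0)$, $d>0$, depend on the gains, but Lemma 2 is valid for all starting values. Each product therefore adds $G_k\cdots G_1z(0)$ to one register and has no other net effect. Since $z$ is constant outside the windows,

$$z(T)-z(0)=\sum_{d\in D}\big(\zeta_d(\varepsilon)-\zeta_d(0)\big)=-z(0).\tag{10}$$

Thus $x(T)=0$, and Lemma 4 applies.

(iii) Take $x(s)=0$ for $s<0$ and $x(0)=x_0$. Then $z(t)=(I+X(t))x_0$, where

$$X(t)=\sum_{a:\,h_a<t}\int_{h_a}^tk_a(s)\Phi_s(M_a)\mathrm e^{-Ah_a}\big(I+X(s-h_a)\big)\,\mathrm ds.$$

Induction over intervals of length $\min_ah_a$ shows that $X(t)$ lies in the span of the products with delay strictly less than $t$. If $x(T)=0$ for all $x_0$, then $X(T)=-I$, and hence $T_*<T$. ∎

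When the delays are artificial, parts (i) and (ii) allow any settling time to be prescribed by taking $h_M$ small. They apply even if only one scalar function is free.

**Corollary 1.** Let $(A_i,B_i,C_i)$, $i=1,\dots,N$, be controllable and observable plants with $m$ inputs, $p$ outputs and total order $n$. Every $F\in\mathbb R^{m\times p}$ outside a proper algebraic subset has the following property. For all $h>0$ and $T>n^2h$, there is one smooth periodic scalar gain $k$ such that $u(t)=k(t)Fy(t-h)$ makes each of the plants ISS within time $T$.

**Proof.** Apply Theorem 1 to the direct sum of the plants, with $q=1$ and $F_1=I_N\otimes F$. A fixed block would give a common eigenvalue of $A$ and $A+M_1$. It thus suffices to show that $F\mapsto\det(\lambda I-A_i-B_iFC_i)$ is a nonzero polynomial for each $i$ and each eigenvalue $\lambda$ of $A$.

If $\lambda I-A_i$ is invertible, take $F=0$. Otherwise, let the columns of $R$ and the rows of $L$ be bases of its right and left kernels. By the Hautus test, $C_iR$ has full column rank and $LB_i$ has full row rank. Choose a complex $F$ with $LB_iFC_iR=I$. A Schur complement shows that $\lambda I-A_i-\epsilon B_iFC_i$ is invertible for small $\epsilon\ne0$. ∎

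### 2.2 Sparse and Decentralized Gains

The threshold has a more explicit form when each $F_a=e_{i(a)}e_{j(a)}^{\mathrm T}$ is a *link* from sensor $j(a)$ to actuator $i(a)$. Put $B_a=Be_{i(a)}$ and $C_a=e_{j(a)}^{\mathrm T}C$. Write $a\to b$ if $C_b\mathrm e^{At}B_a\not\equiv0$. A *walk* is a sequence $a_1\to\dots\to a_k$, $k\ge1$, and its delay is $\sum_lh_{a_l}$. Denote

$$\mathcal S_{ba}=\operatorname{span}\{A^iB_bC_aA^j:\ i,j\ge0\}.$$

For comparison, a *general controller* is any deterministic rule that computes $u_i(t)$ from $t$ and the histories of $y_{j(a)}$ up to the times $t-h_a$, over the links with $i(a)=i$. It may be nonlinear and dynamic. We require only that, with zero disturbances and $x(s)=0$ for $s<0$, the map $x(0)\mapsto u\in L^1(0,T)$ is measurable and locally bounded.

**Theorem 2.** Suppose that all $F_a$ are links.

(i) For $k\ge2$, the span of $\mathcal V_{a_k}\cdots\mathcal V_{a_1}$ is $\mathcal S_{a_ka_1}$ if $a_1,\dots,a_k$ is a walk, and is zero otherwise.

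(ii) If a general controller gives $x(T)=0$ for all undisturbed solutions, then $T_*<T+h_M$. In particular, Assumption 1 is necessary for general controllers as well.

**Proof.** (i) The product of the matrices $\Phi_{s_l}(M_{a_l})\mathrm e^{-Ah_{a_l}}$ equals

$$g(s)\,\mathrm e^{-As_k}B_{a_k}C_{a_1}\mathrm e^{A(s_1-h_{a_1})},\qquad g(s)=\prod_{l=2}^kC_{a_l}\mathrm e^{A(s_l-h_{a_l}-s_{l-1})}B_{a_{l-1}}.$$

If the sequence is not a walk, then $g\equiv0$. Otherwise, the analytic scalar function $g$ is nonzero on a dense set. Since $s_1$ and $s_k$ vary independently, the remaining factor spans $\mathcal S_{a_ka_1}$ on that set.

(ii) Compare two solutions with zero past whose initial states differ by $\xi$. We claim that if their inputs $u_i(t)$ differ, then there is a walk of delay at most $t$ with $i(a_k)=i$ and $C_{a_1}\mathrm e^{As}\xi\not\equiv0$. Indeed, for some link $a$ with $i(a)=i$, the signals $C_ax(s)$ differ at a time $s\in[0,t-h_a]$. By variation of constants, either $C_a\mathrm e^{As}\xi\ne0$, or an input with nonzero transfer to $C_ax$ differs at a time not exceeding $s$. The claim follows by induction over intervals of length $\min_ah_a$.

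Let $N_i$ be the intersection of the unobservable subspaces of $(A,C_{a_1})$ over all walks of delay less than $T$ with $i(a_k)=i$. By the claim,

$$\psi_i(x_0)=-\int_0^T\mathrm e^{-At}Be_iu_i(t)\,\mathrm dt$$

is invariant under translations by $N_i$. It takes values in the reachable subspace of $(A,Be_i)$, and $\sum_i\psi_i(x_0)=x_0$. Convolve each $\psi_i$ with the same smooth compactly supported kernel of unit mass, and differentiate at zero. The resulting matrices sum to $I$. The $i$-th one vanishes on $N_i$ and has range in that reachable subspace.

Hence $I=P_1+P_2$, where $P_1$ and $P_2$ are sums of elements of spaces $\mathcal S_{a_ka_1}$ over walks of delay less than $T$, with $k=1$ and $k\ge2$, respectively. The product $\mathcal S_{aa}\mathcal S_{a_ka_1}$ lies in $\mathcal S_{aa_1}$ and is zero unless $a_k\to a$. By (i), the identity $I=P_1(P_1+P_2)+P_2$ places $I$ in $\mathcal W(t)$ for some $t<T+h_M$. ∎

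**Corollary 2.** Let (1) be controllable and observable. Then $T_*\le2h_M$ in each of the following cases:

(a) $m=p$, the gain is diagonal, and no entry of the transfer matrix is identically zero;

(b) every sensor is linked to every actuator.

**Proof.** In case (a), every ordered pair of links is a walk. In case (b), for each nonzero row $j$ of $C$, controllability gives an actuator $i'$ with nonzero transfer to sensor $j$. The link from $j$ to $i'$, followed by the link from $j$ to any $i$, is a walk. In both cases $\mathcal W(2h_M)$ contains all matrices $A^kBe_ie_j^{\mathrm T}CA^l$, and these span $\mathbb R^{n\times n}$. ∎

**Remark 2.** The controller of [14, Theorem 1] contains a full gain matrix at the delay $h$. By Corollary 2(b), this structure admits gains achieving (3) for every $T>2h$. Controllability and observability suffice, and the disturbance need not be matched.

## 3 Fixed-Time ISS in the Presence of Unknown Input and Output Delays

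Let channel $a$ have an unknown constant input delay $\sigma_a\ge0$ and an unknown constant output delay $\theta_a\ge0$:

$$\dot x(t)=Ax(t)+B\sum_{a=1}^qu_a(t-\sigma_a)+w_1(t),\qquad u_a(t)=k_a(t)F_ay(t-\theta_a),\tag{11}$$

with $y$ as in (1). Any artificial delay is included in $\theta_a$. We call $\tau=(\sigma,\theta)\in[0,\infty)^{2q}$ *admissible* if all loop delays $h_a=\sigma_a+\theta_a$ are positive. The gains are defined on $\mathbb R$ and must not depend on $\tau$.

### 3.1 An Identity Valid for All Delays

Denote $\omega_{ba}=\theta_b+\sigma_a$, and let $\rho$ be the spectral radius of $\operatorname{ad}$. For an integer $j\ge0$ and a complex $\lambda$ with $|\lambda|>2\rho$, define

$$N_{ba}(\lambda)=\big[(\lambda-\operatorname{ad})^{-1}M_b\big]M_a=\sum_{i\ge0}\lambda^{-i-1}(\operatorname{ad}^iM_b)M_a,\tag{12}$$

$$\Gamma_{ba}^{j,\lambda}(\tau)=\mathrm e^{-A(\sigma_b+\omega_{ba})}\,\partial_\lambda^j\big[\mathrm e^{\lambda\omega_{ba}}N_{ba}(\lambda)\big]\,\mathrm e^{-A\theta_a}.\tag{13}$$

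The following real matrix functions of $\tau$ will be called *elementary*:

$$\mathrm e^{-A\sigma_a}Y\mathrm e^{-A\theta_a}\quad(Y\in\mathcal L_a),\qquad\qquad\operatorname{Re}\big(c\,\Gamma_{ba}^{j,\lambda}(\tau)\big)\quad(c\in\mathbb C).\tag{14}$$

As shown in Section 3.2, the first kind is produced by one pulse. The second kind is produced by sending a pulse through channel $a$ and weighting its echo exponentially in channel $b$. The arrival time of the echo supplies the factor $\mathrm e^{\lambda\omega_{ba}}$, which is used to cancel the unknown exponentials.

**Lemma 5.** Under Assumption 1, $-I$ is a finite sum of products of elementary functions, identically in $\tau\in\mathbb R^{2q}$.

**Proof.** Let $\mathcal B$ be the complex algebra generated by (14). It is also generated by the functions of the first kind and the functions (13). It suffices to prove $I\in\mathcal B$, since we can then take real parts. By (8), it suffices to do so on each quotient of (7). From now on, all matrices and $\mathcal B$ refer to one such quotient, whose dimension we again denote by $n$.

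Call $(b,a)$ *coupled* if $M_bA^iM_a\ne0$ for some $i\ge0$. A coupled pair exists, since otherwise all products in the algebra of Lemma 3 would vanish. Let $\mathcal R$ be the ring of finite sums $p(\tau)\mathrm e^{\ell(\tau)}$, with $p$ a complex polynomial and $\ell$ a complex linear form. Let $\mathcal R_{ba}$ be the span of the functions $\omega_{ba}^j\mathrm e^{\mu\omega_{ba}}$, $j\ge0$, $\mu\in\mathbb C$. Let $\mathcal R_0\subseteq\mathcal R$ be the ring generated by the $\mathcal R_{ba}$ with $(b,a)$ coupled.

*Step 1: the characteristic polynomial of each $X\in\mathcal B$ has coefficients in $\mathcal R_0$.* Consider the functions

$$\mathrm e^{-A\sigma_{a_k}}P_kM_{a_k}P_{k-1}\cdots P_1M_{a_1}P_0\,\mathrm e^{-A\theta_{a_1}},\qquad k\ge1,\quad P_l\in\mathcal R_0[A].\tag{15}$$

Every generator is a sum of such functions, because $N_{ba}=0$ for uncoupled pairs. When two functions (15) are multiplied, a factor $\mathrm e^{-A\omega_{ba}}$ appears between $M_b$ and $M_a$. It belongs to $\mathcal R_0[A]$ if $(b,a)$ is coupled, and otherwise the product is zero. Thus all elements of $\mathcal B$ are sums of functions (15).

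If $(a_1,a_k)$ is coupled, the trace of (15) lies in $\mathcal R_0$ by cyclicity. If not, the square of (15) is zero, and so is its trace. Hence $\operatorname{tr}X^i\in\mathcal R_0$ for all $i\ge1$, and Newton's identities give the claim.

*Step 2: multiplication by scalar functions.* Fix a coupled pair and write $\omega=\omega_{ba}$. Let $r$ be the least integer with $M_bA^rM_a\ne0$. The first nonzero coefficient in (12) is $N_0=(-1)^rM_bA^rM_a$. As $|\lambda|\to\infty$, we have $\lambda^{r+1}N_{ba}(\lambda)\to N_0$ and $\lambda^{r+1}N_{ba}^{(i)}(\lambda)\to0$ for $i\ge1$. Put $\Gamma=\mathrm e^{-A(\sigma_b+\omega)}N_0\mathrm e^{-A\theta_a}$. For fixed $W\in\mathcal B$, $j\ge0$ and $\mu\in\mathbb C$,

$$\lambda^{r+1}(\mu-\lambda)^{r+1}\,\Gamma_{ba}^{j,\lambda}\,W\,\Gamma_{ba}^{0,\mu-\lambda}\ \longrightarrow\ \omega^j\mathrm e^{\mu\omega}\,\Gamma W\Gamma\qquad(\lambda\to+\infty).\tag{16}$$

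On the left, the scalar exponentials combine to $\mathrm e^{\mu\omega}$. The left side therefore stays in one finite-dimensional space of functions of $\tau$. The intersection of that space with $\mathcal B$ is closed, so the limit belongs to $\mathcal B$. Consequently, $\Gamma W\Gamma$ belongs to

$$\mathcal I_{ba}=\{X\in\mathcal B:\ fX\in\mathcal B\ \text{ for all }f\in\mathcal R_{ba}\}.$$

This set is a two-sided ideal of $\mathcal B$, closed under multiplication by $\mathcal R_{ba}$. Let $\mathcal I$ be the product of these ideals over all coupled pairs, in a fixed order. It is an ideal of $\mathcal B$, closed under multiplication by $\mathcal R_0$.

*Step 3: the determinants of the elements of $\mathcal I$ generate the unit ideal of $\mathcal R$.* Let $\mathfrak m$ be a maximal ideal of $\mathcal R$, and reduce all entries to the field $\mathbb F=\mathcal R/\mathfrak m\supseteq\mathbb C$. The matrices $\mathrm e^{-A\sigma_a}$ and $\mathrm e^{-A\theta_a}$ become invertible elements of $\mathbb F[A]$. By Lemma 3, the image of $\mathcal B$ spans $\mathbb F^{n\times n}$.

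The image of $\Gamma$ is nonzero, so $\Gamma W\Gamma$ has a nonzero image for some $W\in\mathcal B$. The image of $\mathcal I_{ba}$ thus spans a nonzero two-sided ideal of $\mathbb F^{n\times n}$, which is the whole algebra. The same follows for the product $\mathcal I$. Hence, for suitable $Y_i\in\mathcal I$, the reduction of $\det\sum_it_iY_i$ is a nonzero polynomial in the $t_i$. Since $\mathbb C$ is infinite, it is nonzero at some complex point. We have found $X\in\mathcal I$ with $\det X\notin\mathfrak m$. As $\mathfrak m$ was arbitrary, there is a finite identity

$$1=\sum_if_i\det X_i,\qquad f_i\in\mathcal R,\quad X_i\in\mathcal I.\tag{17}$$

*Step 4: conclusion.* Let $\Pi$ be a linear projection of $\mathbb R^{2q}$ whose kernel is the common kernel of the forms $\omega_{ba}$ with $(b,a)$ coupled. The substitution $f\mapsto f\circ\Pi$ maps $\mathcal R$ into $\mathcal R_0$ and fixes $\mathcal R_0$. By Step 1, it fixes each $\det X_i$. Applying it to (17), we may assume $f_i\in\mathcal R_0$.

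By Step 1 and the Cayley–Hamilton theorem, $(\det X_i)I$ is a combination of positive powers of $X_i$ with coefficients in $\mathcal R_0$. It therefore belongs to $\mathcal I$, and (17) gives $I\in\mathcal I\subseteq\mathcal B$. ∎

### 3.2 Delays near a Nominal Value

Fix one identity from Lemma 5. Let the disturbances vanish, and again put $z(t)=\mathrm e^{-At}x(t)$. By (11), the gain value $k_a(s)$ *reads* $z$ at time $s-\theta_a$ and *writes* at time $s+\sigma_a$. Its contribution to $\dot z(s+\sigma_a)$ is

$$k_a(s)\,\mathrm e^{-A\sigma_a}\Phi_s(M_a)\,\mathrm e^{-A\theta_a}z(s-\theta_a).\tag{18}$$

**Lemma 6.** Let Assumption 1 hold and let $\bar\tau$ be admissible. There are numbers $\delta,\bar T>0$ and gains in $\mathbf C_c^\infty(0,\bar T)$ such that, for every admissible $\tau$ with $\max_i|\tau_i-\bar\tau_i|<\delta$, all reading and writing times lie in $(0,\bar T)$ and all undisturbed solutions satisfy $x(\bar T)=0$. Multiplying $\bar\tau$ by a positive number multiplies $\delta$ and $\bar T$ by the same number.

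**Proof.** Assign to the two kinds of functions in (14) the nominal delays $\bar h_a$ and $\bar h_a+\bar h_b$. By Lemma 2, the fixed identity gives a list of $L$ instructions

$$[d,d+\bar h_a;G]\quad\text{or}\quad[d,d+\bar h_a+\bar h_b;G],$$

with $G$ of the first or second kind, respectively. The number $L$ does not depend on $\bar\tau$. Let $D$ consist of all register indices in this list and the intermediate points $d+\bar h_a$. Let $\varepsilon$ be half the least distance between distinct points of $D$, and put

$$\delta=\frac{\varepsilon}{9L},\qquad\bar T=\max D+\varepsilon.$$

These numbers have the stated scaling property.

Use the registers $\zeta_d(s)=z(d+s)$ and slots of length $9\delta$. For a slot $J=(s_0,s_0+9\delta)$, write $J_{ij}=(s_0+i\delta,s_0+j\delta)$. For every $\tau$ under consideration, a summand of $k_a$ supported in $d+\bar\theta_a+J_{18}$ reads in $d+J$ and writes in $d+\bar h_a+J$. All summands below are of this type, so different slots do not interfere.

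An instruction of the first kind is executed by one such summand satisfying (6), as follows from (18).

Now let $G=\operatorname{Re}(c\,\Gamma_{ba}^{j,\lambda})$. Put $d'=d+\bar h_a$ and $\omega=\omega_{ba}$. Let $\mathcal E_1$ be the span of the real and imaginary parts of $s^i\mathrm e^{\lambda s}f(s)$, where $0\le i\le j$ and $f\in\mathcal E_0$. The exponents occurring in $\mathcal E_0$ have modulus at most $\rho$, and those in $\mathcal E_1$ have modulus greater than $\rho$. Hence $\mathcal E_0\cap\mathcal E_1=\{0\}$. By Lemma 1, there is $\kappa\in\mathbf C_c^\infty(d+\bar\theta_a+J_{45})$ with

$$\int\kappa f=0\quad(f\in\mathcal E_0),\qquad\int\kappa f=-f(0)\quad(f\in\mathcal E_1).\tag{19}$$

Include $\kappa$ in $k_a$. By (19), the function

$$Z(s)=\int_{-\infty}^s\kappa(v)\Phi_v(M_a)\,\mathrm dv$$

is also supported in $d+\bar\theta_a+J_{45}$. Let $\zeta_d$ and $\zeta_{d'}$ denote the register values at the start of the slot. Then

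$$z(t)=\zeta_{d'}+\mathrm e^{-A\sigma_a}Z(t-\sigma_a)\,\mathrm e^{-A\theta_a}\zeta_d,\qquad t\in d'+J.\tag{20}$$

In particular, the intermediate register is restored at the end of the slot.

Next, include in $k_b$ a function $\psi\in\mathbf C_c^\infty(d'+\bar\theta_b+J_{18})$ such that

$$\psi(s)=\operatorname{Re}(c\,s^j\mathrm e^{\lambda s})\ \text{ on }\ d'+\bar\theta_b+J_{27},\qquad\int\psi(s)\Phi_s(M_b)\,\mathrm ds=0.\tag{21}$$

To obtain it, take a smooth cutoff satisfying the first condition and add a correction supported in $d'+\bar\theta_b+J_{12}$, supplied by Lemma 1. Since $|\omega-\bar\theta_b-\bar\sigma_a|<2\delta$, the interval in (21) contains $\omega+\operatorname{supp}Z$.

Substitute (20) into (18) for channel $b$. The term with $\zeta_{d'}$ integrates to zero by (21). Since $\Phi_{s+\omega}(M_b)\mathrm e^{-A\omega}=\mathrm e^{-A\omega}\Phi_s(M_b)$, the register with index $d'+\bar h_b$ gains

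$$\mathrm e^{-A(\sigma_b+\omega)}\operatorname{Re}\Big(c\int(s+\omega)^j\mathrm e^{\lambda(s+\omega)}\Phi_s(M_b)Z(s)\,\mathrm ds\Big)\mathrm e^{-A\theta_a}\zeta_d.\tag{22}$$

For $|\mu|>\rho$, the function $\mathrm e^{\mu s}\Phi_s\big((\mu-\operatorname{ad})^{-1}M_b\big)$ is a primitive of $\mathrm e^{\mu s}\Phi_s(M_b)$. Integration by parts gives

$$\int\mathrm e^{\mu(s+\omega)}\Phi_s(M_b)Z(s)\,\mathrm ds=-\int\kappa(s)\,\mathrm e^{\mu s}\,\Phi_s\big(\mathrm e^{\mu\omega}N_{ba}(\mu)\big)\,\mathrm ds.$$

Differentiate $j$ times in $\mu$ and set $\mu=\lambda$. On the right, the entries multiplying $\kappa$ lie in the complex span of $\mathcal E_1$. By (19), the result is $\partial_\lambda^j[\mathrm e^{\lambda\omega}N_{ba}(\lambda)]$. Hence (22) equals $G(\tau)\zeta_d$.

Every instruction is thus executed exactly, with its matrix evaluated at the true $\tau$. The identity of Lemma 5 holds for all $\tau$, so the summation (10) gives $z(\bar T)=0$. ∎

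### 3.3 Arbitrary Compact Sets of Delays

It remains to run the local designs one after another, a device familiar from simultaneous stabilization by periodic control [7].

**Theorem 3.** Let Assumption 1 hold, and let $\mathcal D$ be a nonempty compact set of admissible delay vectors. There is $T_{\mathcal D}>0$ with the following property. For every $\gamma>0$, there are smooth $\gamma T_{\mathcal D}$-periodic gains, independent of $\tau$, such that (11) is ISS within time $\gamma T_{\mathcal D}$ for all $\tau\in\gamma\mathcal D$, with a common constant $\alpha$.

If Assumption 1 fails, no locally integrable gains give ISS within a finite time for any admissible $\tau$.

**Proof.** Cover $\mathcal D$ by finitely many neighborhoods $U_1,\dots,U_N$ from Lemma 6, with corresponding times $\bar T_1,\dots,\bar T_N$. Let $H$ be the largest loop delay occurring in $\mathcal D$, and put

$$t_1=H,\qquad t_{i+1}=t_i+\bar T_i+H,\qquad T_{\mathcal D}=t_{N+1}.$$

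Shift the $i$-th set of gains by $t_i$, add the shifted gains, and extend the sum with period $T_{\mathcal D}$. For every $\tau\in\mathcal D$, the $i$-th segment reads after $t_i-H$ and writes in $(t_i,t_{i+1})$.

Let $\tau\in\mathcal D\cap U_i$ and let the disturbances vanish. Only the $i$-th segment acts on $[t_i,t_i+\bar T_i]$. By Lemma 6 and the time invariance of the plant, $x(t_i+\bar T_i)=0$, and this segment writes nothing afterwards. Later segments read only after $t_i+\bar T_i$. Hence the state remains zero, and $x(T_{\mathcal D})=0$.

System (11) is the closed loop (1), (2) with the gains $k_a(\cdot-\sigma_a)$. These vanish on $[0,h_a]$, because $k_a$ vanishes on $[-H,H]$. Lemma 4 applies, and its constant does not depend on $\tau$. This proves the case $\gamma=1$.

For general $\gamma$, use the cover $\gamma U_1,\dots,\gamma U_N$. By Lemma 6, all the times above are multiplied by $\gamma$. The last assertion follows from Theorem 1(i) and (iii). ∎

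**Corollary 3.** Under Assumption 1, there is a constant $c_0$, depending only on $A,B,C$ and the $F_a$, with the following property. Suppose that all input and output delays are unknown constants in $[0,\tau_M]$, where $\tau_M>0$ is known. Then static output feedback with the given structure and the artificial delay $\tau_M$ achieves ISS within time $c_0\tau_M$. In particular, this holds for a finite family of plants with one scalar gain, with $F$ chosen as in Corollary 1.

**Proof.** Apply Theorem 3 with $\mathcal D=[0,1]^q\times[1,2]^q$ and $\gamma=\tau_M$. ∎

**Remark 3.** In contrast to [14, Theorem 5], Corollary 3 allows exponentially unstable and oscillatory plants, and different delays in different channels. On the other hand, Step 3 of Lemma 5 is an existence argument, and we give no explicit bound on $c_0$. In both sections the gains, and hence $\alpha$, may be large.

## 4 Examples

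### 4.1 A Ring with an Unstable Fixed Mode

Consider $N\ge2$ controllable and observable single-input single-output subsystems. Station $i$ measures the output $y_i$ of subsystem $i$ and applies $u_i(t)=k_i(t)y_i(t-h_i)$ to subsystem $i+1$, with indices modulo $N$.

Here $a\to b$ exactly when $b=a+1$, and $\mathcal S_{ba}$ consists of all maps from the state of subsystem $a$ to that of subsystem $b+1$. Diagonal blocks first appear after one full turn, and then all of them do. By Theorem 2(i),

$$T_*=h_1+\dots+h_N.$$

For instance, take $N=2$ with the transfer functions $1/(s-1)$ and $(s-1)/s^2$. Constant gains give the characteristic function $(s-1)\big(s^2-k_1k_2\mathrm e^{-s(h_1+h_2)}\big)$, so the mode $s=1$ is fixed. Periodic gains nevertheless achieve ISS within every time exceeding $h_1+h_2$. By Theorem 3, fixed-time ISS is also achievable when the four input and output delays are unknown within an admissible compact set.

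### 4.2 Harmonic Oscillator

For $\ddot y+y=u$ and $u(t)=k(t)y(t-h)$, two commutators show that $\mathcal L_1$ is the space of traceless $2\times2$ matrices. Thus $I\in\mathcal V_1$ if and only if $\operatorname{tr}\mathrm e^{Ah}=2\cos h=0$. Together with Corollary 2, this gives $T_*=h$ when $\cos h=0$, and $T_*=2h$ otherwise.

### 4.3 Unknown Gains versus Unknown Delays

Let the plants $\dot x_i=g_iu_i$, $i=1,\dots,N$, with distinct nonzero $g_i$, share the law $u_i(t)=k(t)x_i(t-h)$. With $M=\operatorname{diag}(g_i)$, we have $\mathcal W(lh)=\operatorname{span}\{M,\dots,M^l\}$, so $T_*=Nh$. By Theorem 1(iii), no gain $k$ settles a whole interval of input gains at a common finite time.

An interval of delays behaves differently. For $\dot x(t)=x(t)+u(t-\sigma)$ and $u(t)=k(t)x(t-\theta)$, we have $\rho=0$, and (13) gives

$$\Gamma^{0,\lambda}_{11}=\lambda^{-1}\mathrm e^{(\lambda-2)(\sigma+\theta)}.$$

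The identity of Lemma 5 is simply $-1=-2\,\Gamma_{11}^{0,2}$. Near any admissible nominal delay, one pulse and the echo weight $-2\mathrm e^{2s}$ cancel the state exactly.

## 5 Conclusion

For static output feedback with an imposed linear gain structure and positive constant delays, ISS with a finite settling time is achievable exactly when there is no fixed block. The achievable times are exactly those exceeding the threshold (5). The same structural condition is necessary and sufficient when the input and output delays are unknown within an admissible compact set. The minimal time under delay uncertainty, and the trade-off between the settling time and the ISS gain, are not determined here.
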